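\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\floatname{algorithm}{Auction}
\renewcommand\qedsymbol{$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{\tt Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\sm}{\setminus}
\newcommand{\ord}[2]{\langle #1,\,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Sw}{\mathrm{Sw}}

\begin{document}

\title{One Clock or None:\\ Ascending Vickrey Auctions on Domains Closed under Mergers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ascending auctions with item prices can reach the VCG outcome when items are identical or are arranged in quality tiers. Gul and Stacchetti showed that they cannot do so for all gross substitutes valuations. We locate the boundary exactly, for every domain of valuations that contains the single-item bids and is closed under restricting and renaming items, rescaling money, and merging bidders. Such a domain has an ascending Vickrey auction with anonymous item prices if and only if all its members are \emph{flag valuations}: marginal values are decreasing, and the multiset of marginal values of a bundle does not depend on the order in which its items are acquired. For flag valuations we give a clinching auction with a single clock. It is efficient, charges VCG prices, is ex-post incentive compatible, and runs in polynomial time given oracle access to the reported demands. It extends the tiered clinching auction of Davis, Totschnig and Vetta to bidders with any number of private, non-nested quality standards. Beyond flag valuations the failure is abrupt. If the domain is submodular, includes the tiered bidders, and contains a single valuation that is not a flag valuation, then $n\ge3$ bidders require at least $n-1$ ascending price paths, even when item prices are personalized.
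\end{abstract}

\section{Introduction}

The English auction reaches the outcome of the sealed-bid Vickrey auction while asking bidders only what they want at a rising price. A basic question in auction design is how far this extends to markets with many items. For which preferences can one ascending path of item prices deliver an efficient allocation and the Vickrey--Clarke--Groves (VCG) payments?

Davis, Totschnig and Vetta~\cite{DTV} recently gave a positive answer for markets with quality tiers, motivated by the sale of carbon offsets. We answer the question for all domains with a few closure properties, the substantive one being that two bidders may merge into one. There is a unique largest such domain on which the task is possible. On that domain a single clock, showing one price for all items, is enough. Consequently, the freedom to raise different prices at different speeds does not make any further such domain implementable.

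\subsection{Background: Tiers and Portfolios}

In the model of~\cite{DTV}, offsets are ranked on one quality scale. Each buyer accepts everything above a cutoff and has decreasing marginal values for acceptable items.

A market designer might want to relax this in two ways. First, a buyer may be assembling a portfolio. One division needs permanent removals, another needs domestic projects, and a third takes anything from a given registry. These standards are not nested, and the auctioneer does not know them. Second, a buyer may regard two offsets as substitutes but be willing to pay a premium for one of them.

We show that the first relaxation costs nothing. Under our closure assumptions the second rules out every ascending Vickrey auction with anonymous item prices, however small the premium.

\subsection{Background: Auction Theory}

Ascending Vickrey auctions were given by Demange, Gale and Sotomayor~\cite{DGS} for unit-demand bidders and by Ausubel~\cite{A04} for identical items. Bikhchandani, de Vries, Schummer and Vohra~\cite{BVSV} extended clinching to the sale of a basis of a publicly known matroid or polymatroid; see also Peis and Rieken~\cite{PR} and, for budgeted bidders, Goel, Mirrokni and Paes Leme~\cite{GMP}. Our auction descends from~\cite{A04,BVSV,DTV}. The difference is that the matroids are private and are revealed through demand as the clock rises. Matroid union, which drives our clinching rule, is also used by Eickhoff et al.~\cite{ENPRVV} to compute Walrasian prices. The valuations that emerge are sums of rank functions along a chain of matroid quotients. Shioura~\cite{Shioura} studied such sums and showed that they satisfy gross substitutes.

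On the negative side, Gul and Stacchetti~\cite{GS00} proved that no ascending item-price auction implements VCG on the whole gross substitutes domain. Blumrosen and Nisan~\cite{BN} proved that for general valuations even efficiency is out of reach. We use their informational view of an auction, and their method of exhibiting price vectors that must all be visited but cannot lie on one ascending path. In those works the valuations are designed for the counterexample. Here the counterexample must be built from an arbitrary valuation that lies outside our class. The result is a maximal domain theorem, analogous to the one in~\cite{GS99} for the existence of Walrasian equilibria. We know of no earlier characterization of this kind for ascending Vickrey auctions.

The impossibility can be avoided by changing the format. Ausubel~\cite{A06} handles gross substitutes with $n+1$ parallel price paths. Other designs use personalized non-linear prices~\cite{VSV,MP,LL} or add marginal value queries~\cite{Baranov}. Our theorem determines, for the domains we consider, exactly when some such change is needed.

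\subsection{The Model}\label{sec:model}

Items are drawn from a countably infinite universe. We write $S+a$ and $S-a$ for adding and removing an item. A \emph{valuation} is a non-decreasing set function $v$ with $v(\emptyset)=0$ that depends only on a finite \emph{ground set}. Its marginal values are $v(a\mid S)=v(S+a)-v(S)$ for $a\notin S$. It is \emph{submodular} if they are non-increasing in $S$.

The \emph{order} $\ord{A}{w}$ is the valuation equal to $w>0$ on bundles that meet the finite set $A$, and to $0$ otherwise. When $A=\{a\}$ we call it a \emph{single-item bid} and write $\ord{a}{w}$. The \emph{merger} of two valuations, also called their OR~\cite{LLN}, is
\[
(v\vee v')(S)=\max_{T\subseteq S}\ v(T)+v'(S\sm T).
\]
It is the valuation of a firm with two divisions, or of a broker with two clients. A tiered bidder is a merger of orders that all have the same set $A$.

\begin{definition}
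A set $\D$ of valuations is a \emph{regular domain} if it contains the single-item bids and is closed under restriction ($S\mapsto v(S\cap A)$), renaming of items, multiplication by positive constants, and merger.
\end{definition}

The additive, assignment (OXS), gross substitutes, XOS and subadditive valuations each form a regular domain~\cite{LLN}.

A market has a set $M$ of $m$ items and a set $N$ of $n\ge2$ bidders with quasilinear utilities. Their valuations lie in $\D$ and have ground sets in $M$. Let $W(J)$ be the maximum welfare of the bidders in $J\subseteq N$. A \emph{VCG outcome} is an efficient allocation $(S_1,\dots,S_n)$ in which each bidder $i$ pays
\begin{equation}\label{eq:vcg}
W(N-i)-\sum_{j\ne i}v_j(S_j).
\end{equation}
The \emph{demand} $D_v(p)$ at prices $p\in\mathbb{R}_{\ge0}^M$ is the set of all bundles maximizing $v(S)-\sum_{a\in S}p_a$.

\begin{definition}
A \emph{price path} is a set of price vectors that is totally ordered coordinatewise. For every $M$ and $n$, an \emph{ascending auction} for $\D$ assigns to each valuation profile a price path and an outcome. The only requirement is that any other profile in which every bidder has the same demand at every point of this path receives the same outcome. It is a \emph{Vickrey auction} if the outcome is always a VCG outcome. It uses a \emph{single clock} if every price vector it uses has equal coordinates.
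\end{definition}

Thus prices may move adaptively, discretely or continuously, and the auctioneer sees entire demand sets and has unlimited computing power. Prices are anonymous unless we say otherwise. With \emph{personalized prices}, each bidder is shown its own path. We also consider auctions that show a bidder several paths.

\subsection{Results and Overview}

If the items of a bundle are acquired in the order $a_1,\dots,a_k$, then their marginal values are $v(a_j\mid\{a_1,\dots,a_{j-1}\})$ for $j=1,\dots,k$. The sum of these numbers never depends on the ordering. We ask for more.

\begin{definition}
A submodular valuation is a \emph{flag valuation} if, for every bundle, all orderings give the same multiset of marginal values.
\end{definition}

\begin{theorem}\label{thm:main}
For a regular domain $\D$ the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item Every valuation in $\D$ is a flag valuation.
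\item $\D$ has an ascending Vickrey auction that uses a single clock.
\item $\D$ has an ascending Vickrey auction.
\item $\D$ has an ascending auction that is efficient, charges nothing to a bidder whose valuation is zero, and in which no bidder gains by imitating another valuation in $\D$.
\end{enumerate}
The flag valuations themselves form a regular domain, which is therefore the unique largest one with these properties.
\end{theorem}

The positive direction is constructive.

\begin{theorem}\label{thm:auction}
For flag valuations, the flag clinching auction (Auction~\ref{alg}) yields a VCG outcome under sincere bidding and is ex-post incentive compatible. The clock stops at most $nm+1$ times. The running time is polynomial in $n$ and $m$, given an independence oracle for each matroid that a bidder reports.
\end{theorem}

A regular domain that includes the tiered bidders contains all orders, by renaming. For these domains the negative direction is much stronger.

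\begin{theorem}\label{thm:paths}
Let $\D$ be a regular domain that contains all orders and some valuation that is not a flag valuation. Then $\D$ has no ascending Vickrey auction, even with personalized prices. If all valuations in $\D$ are submodular, then for every $n\ge3$ there is a market with $n$ bidders in which any Vickrey auction must show some bidder at least $n-1$ price paths.
\end{theorem}

So within gross substitutes, once the tiered bidders are present, either one clock suffices or nearly all of the $n+1$ paths of~\cite{A06} are needed.

Closure under mergers cannot be dropped from Theorem~\ref{thm:main}. The unit-demand domain has all the other properties, contains valuations that are not flag valuations, and has the auction of~\cite{DGS}. We also note that the lower bounds concern exact VCG outcomes, and that the number of items they use depends on the domain.

Section~\ref{sec:flag} describes flag valuations in terms of matroids, and Section~\ref{sec:auction} presents the auction. Section~\ref{sec:efficient} constructs efficient allocations. Section~\ref{sec:vcg} proves Theorem~\ref{thm:auction}. Sections~\ref{sec:lower} and~\ref{sec:paths} prove Theorems~\ref{thm:main} and~\ref{thm:paths}.

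\section{Flag Valuations}\label{sec:flag}

We begin with some valuations on either side of the boundary.

\begin{example}
\ \\ $\blacktriangleright$
Additive valuations, matroid rank functions, orders and tiered valuations are flag valuations. By Corollary~\ref{cor:regular} below, so is every merger of orders, which covers the portfolio buyers of the introduction.

Now let $v(\{a\})=10$, $v(\{b\})=9.99$ and $v(\{a,b\})=19.98$. The two orderings of $\{a,b\}$ give $\{10,\,9.98\}$ and $\{9.99,\,9.99\}$. This valuation satisfies gross substitutes and is within a cent of being additive. Yet by Theorem~\ref{thm:main}, no regular domain containing it has an ascending Vickrey auction.
\hfill$\blacktriangleleft$
\end{example}

We identify a matroid with its rank function. A set $B$ \emph{spans} $A$ in $r$ if $r(A\cup B)=r(B)$. A matroid $r'$ is a \emph{quotient} of $r$, written $r'\preceq r$, if $r'(a\mid S)\le r(a\mid S)$ for all $S$ and $a\notin S$. Adding items one at a time gives four consequences of $r'\preceq r$.
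\begin{enumerate}[label=(Q\arabic*),nosep,leftmargin=3.5em]
\item $r'(A\cup B)+r(A\cap B)\le r(A)+r'(B)$ for all $A$ and $B$.
\item A set that is independent in $r'$ is independent in $r$.
\item If $B$ spans $A$ in $r$, then it does so in $r'$.
\item If $r'\ne r$, then $r'(M)<r(M)$.
\end{enumerate}
A \emph{flag} is a family $(r^t)_{t\ge0}$ of matroids on $M$ that is a right-continuous step function of $t$, is zero for large $t$, and satisfies $r^s\preceq r^t$ for $s\ge t$.

\begin{lemma}\label{lem:flag}
A valuation $v$ is a flag valuation if and only if $v(S)=\int_0^\infty r^t(S)\,dt$ for some flag. In that case, the inclusion-minimal demanded bundles at the uniform price $t$ are the bases of $r^t$.
\end{lemma}

\begin{proof}
Given a flag valuation, let $r^t(S)$ be the number of marginal values of $S$ that exceed $t$. Then $v=\int r^t\,dt$ and
\begin{equation}\label{eq:marg}
r^t(a\mid S)=\ind{v(a\mid S)>t}.
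\end{equation}
The right side is $0$ or $1$ and is non-increasing in both $S$ and $t$. So $(r^t)$ is a flag.

Conversely, let $v=\int r^t\,dt$ for a flag. Then $v$ is submodular. The function $t\mapsto r^t(a\mid S)$ is non-increasing, right-continuous and $\{0,1\}$-valued, with integral $v(a\mid S)$. So \eqref{eq:marg} holds. Hence in every ordering of $S$, exactly $r^t(S)$ marginal values exceed $t$. This determines their multiset.

For the last statement, write
\[
v(S)-t|S|=\int_t^\infty r^s(S)\,ds-\int_0^t\big(|S|-r^s(S)\big)\,ds\ \le\ \int_t^\infty r^s(M)\,ds .
\]
A basis of $r^t$ attains the bound, by (Q2) and (Q3). Any bundle attaining the bound has $r^t(S)=r^t(M)$, by right-continuity, and so contains a basis of $r^t$.
\end{proof}

We call $r^t$ the bidder's \emph{demand matroid} at price $t$. For a tiered bidder it records which items are acceptable and how many are wanted.

\section{The Flag Clinching Auction Mechanism}\label{sec:auction}

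A \emph{state} is a list $(r_1,\dots,r_n)$ of matroids on $M$. For $J\subseteq N$, let $\rho(J)$ be the number of items that the bidders in $J$ can absorb in this state. By the matroid union theorem~\cite[Chapter~42]{Schrijver},
\begin{equation}\label{eq:union}
\rho(J)\ :=\max_{(S_j)\text{ disjoint}}\ \sum_{j\in J}r_j(S_j)\ =\ \min_{U\subseteq M}\ \Big(\sum_{j\in J}r_j(U)+|M\sm U|\Big).
\end{equation}
The \emph{guarantee} of bidder $i$ is $g_i=\rho(N)-\rho(N-i)$. In Auction~\ref{alg}, a bidder clinches whenever an opponent's change of demand raises its guarantee.

\begin{algorithm}[h!]
\caption{The Flag Clinching Auction}\label{alg}
\begin{algorithmic}[1]
\State Set $t=0$ and $r_i(S)=|S|$ for every bidder $i$. Record this state.
\Loop
  \For{$j=1,\dots,n$}
    \State Ask bidder $j$ for its demand matroid $r$ at price $t$. Require $r\preceq r_j$.
    \If{$r\ne r_j$}
      \State Set $r_j\leftarrow r$ and record the new state.
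      \State Each $i\ne j$ clinches as many items as $g_i$ has just risen, and pays $t$ for each.
    \EndIf
  \EndFor
  \If{$\rho(N)=\sum_i r_i(M)$}
    \State Allocate the items by applying Lemma~\ref{lem:alloc} to the recorded states. \textbf{Terminate}.
  \EndIf
  \State Raise $t$ until some bidder changes its report.
\EndLoop
\end{algorithmic}
\end{algorithm}

Line 4 is the activity rule. It says that an item which adds nothing to a bundle at one price adds nothing to it at any higher price. A clinch fixes a quantity and a price, and the particular items are chosen at the end. With identical items in excess demand, $g_i$ is the amount by which supply exceeds the opponents' demand, so line 7 is Ausubel's rule. We first check that clinches are never negative.

\begin{lemma}\label{lem:mono}
Replacing $r_j$ by a quotient does not decrease $g_i$ for any $i\ne j$.
\end{lemma}

\begin{proof}
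Use primes for the new state, and let $R=\sum_{k\ne i}r_k$. Let $A$ attain the minimum in \eqref{eq:union} for $\rho(N-i)$, and let $B$ attain it for $\rho'(N)$. By (Q1) and the monotonicity of $r_i$,
\begin{align*}
\rho'(N-i)+\rho(N)&\le R'(A\cup B)+R(A\cap B)+r_i(A\cap B)+2m-|A|-|B|\\
&\le R(A)+R'(B)+r_i(B)+2m-|A|-|B|\ =\ \rho(N-i)+\rho'(N).\qedhere
\end{align*}
\end{proof}

\begin{example}
\ \\ $\blacktriangleright$
There are three offsets $a,b,c$ and three bidders.
\begin{center}
\begin{tabular}{c|l}
Bidder & Valuation\\\hline
Red & $\ord{\{a,b\}}{9}\vee\ord{a}{7}$\\
Blue & $\ord{\{b,c\}}{8}\vee\ord{c}{2}$\\
Green & $\ord{\{a,c\}}{5}$
\end{tabular}
\end{center}
At price $0$ any two bidders can absorb all three items, so nobody clinches. At price $2$, Blue goes from wanting both $b$ and $c$ to wanting either one. Blue and Green now absorb only two items, so Red clinches one. At price $5$, Green leaves. Red's guarantee rises to $2$ and Blue's to $1$, so each clinches an item, and the auction ends. Red receives $\{a,b\}$ and pays $2+5=7$. Blue receives $c$ and pays $5$. These are the VCG payments $15-8$ and $21-16$.
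\hfill$\blacktriangleleft$
\end{example}

\section{Efficient Allocations for Flag Valuations}\label{sec:efficient}

By Lemma~\ref{lem:flag}, the welfare of an allocation is the integral of $\sum_j r_j^t(S_j)$. It turns out that one allocation maximizes this integrand at all prices simultaneously.

\begin{lemma}\label{lem:alloc}
Consider states $0,\dots,K$ with $r_j^{(k)}\preceq r_j^{(k-1)}$ for all $j$ and $k$. There are disjoint bundles $S_1,\dots,S_n$ such that $\sum_j r_j^{(k)}(S_j)=\rho^{(k)}(N)$ for every $k$. They can be found in time polynomial in $n$, $m$ and $K$, given independence oracles.
\end{lemma}

\begin{proof}
We use Edmonds' matroid partition algorithm~\cite[Section~42.3]{Schrijver}. Suppose that disjoint independent sets $I_1,\dots,I_n$ have total size less than $\rho(N)$. Then there is a sequence of items $c_0,\dots,c_\ell$ such that $c_0$ is unassigned, each $c_h$ with $h<\ell$ can replace $c_{h+1}$ in the set holding it, and $c_\ell$ can be added to a set not holding it. A shortest such sequence can be found in polynomial time. Carrying out all of its moves keeps the sets independent and increases their total size by one.

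In a shortest sequence, each $c_h$ with $h<\ell$ is spanned by the set that it enters, since otherwise the sequence could end at $c_h$. So each new set, ignoring the final addition of $c_\ell$, is independent, has the size of the old set, and lies in the span of the old set. Therefore \emph{each new set spans the old one}.

Now process the states in the order $K,K-1,\dots,0$, starting from empty sets. In state $k$ the current sets are independent by (Q2). Augment them until their total size is $\rho^{(k)}(N)$. The new sets span the old ones in state $k$, and so by (Q3) in every state $k'>k$. Their ranks in those states therefore do not fall, and the equalities already obtained are preserved.
\end{proof}

\begin{corollary}\label{cor:regular}
The flag valuations form a regular domain.
\end{corollary}

\begin{proof}
Only closure under merger needs proof. Let $v_1,v_2$ have flags $(r_1^t),(r_2^t)$, and put $R^t=r_1^t+r_2^t$. The union of the matroids $r_1^t$ and $r_2^t$ is the matroid $q^t(S)=\min_{U\subseteq S}\big(R^t(U)+|S\sm U|\big)$. Lemma~\ref{lem:alloc}, applied with item set $S$, gives $(v_1\vee v_2)(S)=\int q^t(S)\,dt$.

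It remains to show that $q^s\preceq q^t$ for $s\ge t$. Let $a\notin S$. Let $A$ attain $q^t(S+a)$ and let $B$ attain $q^s(S)$. By (Q1),
\[
q^s(S+a)+q^t(S)\le R^s(A\cup B)+R^t(A\cap B)+2|S|+1-|A|-|B|\le q^t(S+a)+q^s(S).\qedhere
\]
\end{proof}

\section{VCG Payments and Incentives}\label{sec:vcg}

We now show that the clinches add up to the right bundle sizes and the right payments.

\begin{lemma}\label{lem:vcg}
Under sincere bidding, Auction~\ref{alg} yields a VCG outcome. Each bidder receives as many items as it clinched.
\end{lemma}

\begin{proof}
Let the recorded states be $0,\dots,T$. For the analysis, let the clock run on through states $T+1,\dots,K$, until all matroids are zero. Say that state $k$ arises when bidder $j_k$ revises its report at price $t_k$, and put $t_0=0$. By Lemma~\ref{lem:flag} and summation by parts,
\begin{equation}\label{eq:parts}
v_j(S)=\sum_{k=0}^{K-1}(t_{k+1}-t_k)\,r_j^{(k)}(S)=\sum_{k=1}^{K}t_k\big(r_j^{(k-1)}(S)-r_j^{(k)}(S)\big).
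\end{equation}
Let $\Delta_k(J)=\rho^{(k-1)}(J)-\rho^{(k)}(J)$. Applying Lemma~\ref{lem:alloc} to the bidders in $J$ gives
\begin{equation}\label{eq:W}
W(J)=\sum_{k=0}^{K-1}(t_{k+1}-t_k)\,\rho^{(k)}(J)=\sum_{k=1}^K t_k\,\Delta_k(J).
\end{equation}

Let $(S_j)$ be the allocation made by the auction. By the termination condition, each $S_j$ spans $M$ in $r_j^{(T)}$. By (Q3) it does so in all later states. Hence
\begin{equation}\label{eq:late}
\rho^{(k)}(J)=\sum_{j\in J}r_j^{(k)}(S_j)=\sum_{j\in J}r_j^{(k)}(M)\qquad\text{for all }k\ge T\text{ and }J\subseteq N.
\end{equation}
Thus $\sum_j r_j^{(k)}(S_j)=\rho^{(k)}(N)$ for all $k\le K$, and the allocation is efficient by \eqref{eq:parts} and \eqref{eq:W}.

At step $k$ only the matroid of bidder $j_k$ changes. So the rank of its bundle falls by exactly $\Delta_k(N)$, and
\[
v_j(S_j)=\sum_{k:\,j_k=j}t_k\,\Delta_k(N),\qquad |S_j|=\sum_{k:\,j_k=j}\Delta_k(N).
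\]
Also $\Delta_k(N-i)=0$ when $j_k=i$. The VCG payment \eqref{eq:vcg} of bidder $i$ is therefore
\[
\sum_{k:\,j_k\ne i}t_k\big(\Delta_k(N-i)-\Delta_k(N)\big).
\]
The bracket is the rise in $g_i$ at step $k$, and it vanishes for $k>T$ by \eqref{eq:late}. So this sum is what the auction charges. The same sum without the factors $t_k$ is the number of items clinched. It equals $\rho^{(0)}(N-i)-\sum_{j\ne i}|S_j|=|S_i|$, because $\rho^{(0)}(N-i)=\rho^{(0)}(N)=m$.
\end{proof}

Ex-post incentive compatibility means that sincere bidding is a best response to sincere opponents, whatever their valuations, among all strategies that obey the rules.

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
The outcome is given by Lemma~\ref{lem:vcg}. By (Q4) each bidder revises its report at most $m$ times. Each revision requires $n+1$ evaluations of \eqref{eq:union} by the matroid partition algorithm. With Lemma~\ref{lem:alloc}, this gives the bounds on the number of stops and on the running time.

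Now let bidder $i$ use any strategy against sincere opponents. The auction terminates, at the latest when the opponents' matroids are all zero. Extend the reports of $i$ by the zero matroid at some price above the final one. By the activity rule they form a flag. By Lemma~\ref{lem:flag} they are the sincere reports of a flag valuation $v_i'$. So the outcome is a VCG outcome for $(v_i',v_{-i})$. If its allocation is $(S_j)$, then the true utility of $i$ is
\[
\sum_{j\in N} v_j(S_j)-W(N-i)\ \le\ W(N)-W(N-i).
\]
The right side is its utility from sincere bidding.
\end{proof}

\section{No Other Regular Domain Has an Ascending Vickrey Auction}\label{sec:lower}

Throughout this section $\D$ is a regular domain containing a valuation that is not a flag valuation. We know nothing else about $\D$. So every bidder in our counterexamples must be assembled from single-item bids and from restricted, renamed and scaled copies of one offending valuation.

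\subsection{What a Vickrey Auction Must See}

Fix a profile, and consider changing the valuation of one bidder $j$ from $h$ to $h'\in\D$. A price vector $p$ \emph{exposes} the change if $D_h(p)\ne D_{h'}(p)$. The change \emph{matters} if
\begin{enumerate}[label=(\roman*),nosep]
\item $h$ and $h'$ agree on the bundle of $j$ in every efficient allocation for the original profile, and
\item it alters $W(N-i)$ for some $i\ne j$.
\end{enumerate}

\begin{lemma}\label{lem:see}
If a change matters, then on the original profile a Vickrey auction must show bidder $j$ a price vector that exposes it. Moreover, suppose that $\{h,h'\}=\{h^+,h^-\}$ with $h^+\ge h^-$. Then at any exposing price, $h^+$ demands a bundle $S$ with $h^+(S)>h^-(S)$.
\end{lemma}

\begin{proof}
If no exposing price is shown, then the two profiles receive the same allocation and payments. But by (i) and (ii), the payment \eqref{eq:vcg} of bidder $i$ differs between them.

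For the second statement, suppose that $h^+=h^-$ on every bundle in $D_{h^+}(p)$. Then the two valuations have the same maximum utility at $p$, and $D_{h^+}(p)\subseteq D_{h^-}(p)$. The reverse inclusion follows from $h^+\ge h^-$.
\end{proof}

For a valuation $v$ with ground set $E$, the \emph{last marginal} of $c\in E$ is $\mu_c=v(c\mid E-c)$. The \emph{interaction} of two distinct items is
\[
I(c,d)=v(c\mid E-c-d)-\mu_c=v(E-c)+v(E-d)-v(E)-v(E-c-d).
\]
It is symmetric in $c$ and $d$.

\subsection{Domains with Complements}

\begin{lemma}\label{lem:complements}
If $\D$ contains a valuation that is not submodular, then $\D$ has no ascending Vickrey auction, even with personalized prices.
\end{lemma}

\begin{proof}
Choose such a valuation $v$ with a smallest ground set $E$, so that all its proper restrictions are submodular. Let $\nu_c=\min_{S\subseteq E-c}v(c\mid S)$ and $K=\{c\in E:\nu_c<\mu_c\}$. By minimality, a violation $v(c\mid S+d)>v(c\mid S)$ has $S+c+d=E$. So $K\ne\emptyset$. Put $\gamma=\min_{c\in K}(\mu_c-\nu_c)>0$.

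If $S\subseteq E-c-d$, then submodularity on $E-d$ gives $v(c\mid S)\ge\mu_c+I(c,d)$. Also $I(c,d)\ge0$ whenever $d\notin K$. These facts have two consequences for $c\in K$. First, there is an item $d(c)\in K-c$ with $\nu_c=v(c\mid E-c-d(c))$. Second, $v(c\mid S)\ge\mu_c$ whenever $K-c\subseteq S\subseteq E-c$. Adding the missing items of $K$ one at a time, and applying the second consequence to the last of them, we obtain
\begin{equation}\label{eq:complete}
v(S\cup K)-v(S)\ \ge\ \gamma+\sum_{c\in K\sm S}\nu_c\qquad\text{whenever }K\not\subseteq S.
\end{equation}

Bidder 1 has valuation $v$. Let $\epsilon=\gamma/(|K|+2)$, and for each $c\in K$ consider the change to $h_c=v\vee\ord{c}{\nu_c+\epsilon}$. Then $v\le h_c\le v+\epsilon$. The two valuations agree on bundles containing $K$, and they differ by $\epsilon$ on $E-d(c)$.

\emph{No path exposes all the changes.} Suppose that $p^c$ exposes $h_c$. By Lemma~\ref{lem:see}, at $p^c$ the valuation $h_c$ demands a bundle $S^c$ with $h_c(S^c)>v(S^c)$. So $K\not\subseteq S^c$, and $c\in S^c$ is used by the single-item bid. As dropping $c$ is not profitable, $p^c_c\le\nu_c+\epsilon$. If all the $p^c$ lie on one path, choose $c$ so that $p^c$ is the lowest of them. Then $p^c_d\le\nu_d+\epsilon$ for every $d\in K$. By \eqref{eq:complete}, adding $K\sm S^c$ to $S^c$ raises the utility of $h_c$ by at least $\gamma-(|K|+1)\epsilon>0$. This is a contradiction.

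\emph{All the changes matter.} We add further bidders. Choose $a\in K$ minimizing $\nu_a/\mu_a$. For each $d\in K$ there is a \emph{rival} $R_d$. Its valuation is a copy of $v$ scaled by $\mu_d/\mu_a$, in which $a$ is renamed $d$ and all other items are new. Let $\tau_d$ be its copy of $d(a)$. If $R_d$ holds all its new items, then $d$ is worth $\mu_d$ to it. If it holds all of them except $\tau_d$, then $d$ is worth $\nu_a\mu_d/\mu_a\le\nu_d$. For each $d\in K$ there is also a \emph{guard} $G_d$ with valuation $\ord{\tau_d}{\Lambda}$, where $\Lambda$ exceeds the total value of every rival.

In an efficient allocation, each guard that is present gets its item. The remaining new items can be handed to their rivals without loss and without moving any item of $E$, so assume that this has been done. With all bidders present, bidder 1 receives all of $K$. Otherwise, by \eqref{eq:complete}, giving it the rest of $K$ would raise welfare by at least $\gamma$. This proves (i).

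Now remove $G_d$, where $d=d(c)$. All items of $E-d$ can be moved to bidder 1 without loss. Then $d$ is worth $\mu_d$ both to bidder 1 and to $R_d$. So in some efficient allocation, bidder 1's share of $E$ is $E-d$. Hence the change to $h_c$ raises $W(N-G_d)$. This proves (ii), and Lemma~\ref{lem:see} completes the proof.
\end{proof}

\subsection{Finding a Quality Premium}

We may now assume that every valuation in $\D$ is submodular. The next step is to extract a valuation with a rigid form.

\begin{definition}
A \emph{premium valuation with gap} $\gamma>0$ is a valuation $u$ with a ground set $E$ and two items $a,b\in E$ such that $\mu_a>\mu_b>0$ and
\begin{equation}\label{eq:gap}
u(c\mid S)\ge\mu_c+\gamma\qquad\text{for all }c\in E\text{ and all }S\subsetneq E-c.
\end{equation}
\end{definition}

Such a bidder will part cheaply with one item, provided that it keeps all the others. It asks more for $a$ than for $b$. If \eqref{eq:gap} holds and $0<\eta<\gamma$, then merging $u$ with $\ord{a}{\mu_a+\eta}$ raises $u(E)$ by $\eta$ and changes the value of no proper subset of $E$. We call this \emph{lifting} by $\eta$. It raises every last marginal by $\eta$ and leaves a gap of $\gamma-\eta$.

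\begin{lemma}\label{lem:premium}
If all valuations in $\D$ are submodular, then $\D$ contains a premium valuation.
\end{lemma}

\begin{proof}
Among the members of $\D$ that are not flag valuations, choose $v$ with a smallest ground set $E$. The multiset of marginal values in an ordering of $E$ then depends only on the last item $c$. Call it $\Sigma_c$. These multisets are not all equal.

Compare two orderings that differ only by swapping the last two items $c$ and $d$. Their last two marginal values are $(\mu_d+I(c,d),\,\mu_c)$ and $(\mu_c+I(c,d),\,\mu_d)$. So $\Sigma_c\ne\Sigma_d$ implies both $I(c,d)>0$ and $\mu_c\ne\mu_d$. In particular there are items with $\mu_a>\mu_b$.

We claim that $I(c,d)>0$ for all pairs. As in~\cite{LLN}, we use a merger to bring out a complementarity. Suppose that $I(c,d)=0$. Then $\Sigma_c=\Sigma_d$, and some third item $e$ has a different multiset. So $\epsilon=\min\{I(c,e),I(d,e)\}$ is positive. Merge $v$ with $\ord{e}{\mu_e+\epsilon}$. This raises $v(E)$ by $\epsilon$, leaves $v(E-c)$ and $v(E-d)$ unchanged, and does not lower $v(E-c-d)$. The result lies in $\D$ and has a negative interaction between $c$ and $d$. This contradicts submodularity.

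By submodularity, \eqref{eq:gap} now holds with $\gamma=\min_{c\ne d}I(c,d)$. Lifting by $\gamma/2$ makes $\mu_b$ positive.
\end{proof}

\subsection{A Market with Three Bidders}

The plan is to give two bidders slightly different premiums. To learn about the first bidder, the auctioneer must raise a price in a set $A$ while keeping a set $B$ cheap. To learn about the second, it must do the opposite. A third bidder ensures that both pieces of information are needed.

\begin{lemma}\label{lem:three}
If all valuations in $\D$ are submodular, then $\D$ has no ascending Vickrey auction, even for three bidders.
\end{lemma}

\begin{proof}
Let $u\in\D$ be a premium valuation on $E$ with gap $\gamma$.

\emph{Switches.} Let $Z\subseteq E$ be a minimal set on which $u$ is not additive. For $S\subseteq Z$ we have $u(S)=\sum_{c\in S}w_c-\zeta\cdot\ind{S=Z}$. Here $|Z|\ge2$, submodularity gives $\zeta>0$, and monotonicity gives $w_c\ge\zeta$. Call one item of $Z$ the \emph{port} and the others \emph{controls}. Rescale this restriction, including $w$ and $\zeta$, so that the port has weight $1$. Let $w^*$ be the weight of one fixed control.

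Write $\Sw(x,C,s)\in\D$ for a copy multiplied by $s$, with port $x$ and control set $C$. Copies of controls keep their weights, and $w(\cdot)$ denotes total weight. This \emph{switch} values controls additively, at $s\,w_c$ each. In addition it values its port at $s$ if some control is missing, and at $(1-\zeta)s$ if none is.

\emph{Two premiums.} Let $\alpha_1=\mu_a$ and $\beta_1=\mu_b$. Let $u_1$ be a copy of $u$. Let $u_2$ be a copy of $u$ lifted by $\eta$ and then scaled by $\lambda=(\alpha_1+\beta_1)/(\alpha_1+\beta_1+2\eta)$. Denote their ground sets by $E_k$ and their distinguished items by $a_k,b_k$, for $k=1,2$. The last marginals of $a_2$ and $b_2$ are
\[
\alpha_2=\alpha_1-\delta,\qquad \beta_2=\beta_1+\delta,\qquad\text{where }\delta=\tfrac12(1-\lambda)(\alpha_1-\beta_1).
\]
So $\alpha_1>\alpha_2>\beta_2>\beta_1>0$, and $\delta\to0$ as $\eta\to0$. Choose $\eta>0$, and then $\epsilon>0$, so small that $u_2$ has gap $\gamma/2$, that
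\begin{equation}\label{eq:eps}
\epsilon\le\gamma/2,\qquad \epsilon\le\zeta\beta_1,\qquad \epsilon<\delta w_c\ \text{ for every control }c,
\end{equation}
and that there are numbers $s_A,s_B$ with
\begin{equation}\label{eq:s}
\begin{aligned}
(1-\zeta)s_A&<(\alpha_2+\epsilon)w^*-\epsilon<(\alpha_1+\epsilon)w^*<s_A,\\
(1-\zeta)s_B&<(\beta_1+\epsilon)w^*-\epsilon<(\beta_2+\epsilon)w^*<s_B.
\end{aligned}
\end{equation}
This is possible because, in each line, the two middle terms have the same positive limit as $\eta,\epsilon\to0$.

\emph{The market.} The items are the disjoint sets $E_1,E_2,A,B,C_1,C_2$, where the last four are copies of the control set. Let $c^*\in A$ and $d^*\in B$ have weight $w^*$, and pick $\tau_k\in C_k$. The valuations are
\begin{align*}
h_k&=u_k\vee\Sw(a_k,A,\alpha_k+\epsilon)\vee\Sw(b_k,B,\beta_k+\epsilon)\vee\ord{\tau_k}{\Lambda}\qquad(k=1,2),\\
h_3&=\Sw(c^*,C_1,s_A)\vee\Sw(d^*,C_2,s_B),
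\end{align*}
where $\Lambda$ exceeds the value of $h_3$ for all items.

Within $h_k$, only $a_k$ and $b_k$ are wanted by two components. Start with these items assigned to $u_k$, and move them to their switches one at a time. Moving $a_k$ costs $\alpha_k$ if $u_k$ currently holds all of $E_k$, and at least $\alpha_k+\epsilon$ otherwise. It earns $\alpha_k+\epsilon$ if an item of $A$ is missing, and at most $\alpha_k$ otherwise, by \eqref{eq:eps}. The same holds for $b_k$, with $\beta_k$ and $B$. So only the first move can be profitable, and
\begin{equation}\label{eq:h}
\begin{aligned}
h_k(S)={}&u_k(S)+(\alpha_k+\epsilon)\,w(S\cap A)+(\beta_k+\epsilon)\,w(S\cap B)+\Lambda\cdot\ind{\tau_k\in S}\\
&+\epsilon\cdot\ind{E_k\subseteq S\text{ and }A\cup B\not\subseteq S}.
\end{aligned}
\end{equation}
Obtain $h_1'$ from $h_1$ by restricting its first switch to $A$, that is, by deleting the port from that switch. Obtain $h_2'$ from $h_2$ by restricting its second switch to $B$. The same calculation gives
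\begin{equation}\label{eq:diff}
\begin{aligned}
h_1(S)-h_1'(S)&=\epsilon\cdot\ind{E_1\cup B\subseteq S\text{ and }A\not\subseteq S},\\
h_2(S)-h_2'(S)&=\epsilon\cdot\ind{E_2\cup A\subseteq S\text{ and }B\not\subseteq S}.
\end{aligned}
\end{equation}

\emph{No path exposes both changes.} Suppose that $p$ exposes $h_1'$. By Lemma~\ref{lem:see} and \eqref{eq:diff}, $h_1$ demands a bundle that contains $E_1\cup B$ and misses an item of $A$. Adding that item is not profitable, and neither is dropping an item of $B$. By \eqref{eq:h} and \eqref{eq:eps},
\[
p_c\ge(\alpha_1+\epsilon)w_c-\epsilon>(\alpha_2+\epsilon)w_c\ \text{ for some }c\in A,\qquad
p_d\le(\beta_1+\epsilon)w_d\ \text{ for all }d\in B.
\]
Similarly, if $p'$ exposes $h_2'$ then
\[
p'_d\ge(\beta_2+\epsilon)w_d-\epsilon>(\beta_1+\epsilon)w_d\ \text{ for some }d\in B,\qquad
p'_c\le(\alpha_2+\epsilon)w_c\ \text{ for all }c\in A.
\]
So $p$ and $p'$ are incomparable.

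\emph{Both changes matter.} For each of $h_1,h_1',h_2,h_2'$, every marginal value of $c^*$ lies between the middle terms of the first line of \eqref{eq:s}, inclusive. The same holds for $d^*$ and the second line. Thus bidder 3 outbids the others for $c^*$ if it lacks an item of $C_1$, and is outbid if it holds all of $C_1$. Likewise for $d^*$ and $C_2$.

With all three bidders present, every efficient allocation gives $\tau_k$ to bidder $k$ for $k=1,2$. So it gives $c^*$ and $d^*$ to bidder 3. By \eqref{eq:diff}, condition (i) holds for both changes.

Now remove bidder 2, and take an efficient allocation for $h_1'$ and $h_3$. We may assume that each item lying in just one of their ground sets goes to that bidder. In particular, bidder 3 holds $C_2$. Bidder 1 holds $\tau_1$. Hence $c^*$ goes to bidder 3 and $d^*$ goes to bidder 1. The bundle of bidder 1 therefore contains $E_1\cup B$ but not $A$, and it is worth $\epsilon$ more to $h_1$ than to $h_1'$. So the first change alters $W(N-2)$. Symmetrically, the second alters $W(N-1)$. Lemma~\ref{lem:see} completes the proof.
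\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:auction} and Lemma~\ref{lem:flag} show that (a) implies (b). Clearly (b) implies (c). Lemmas~\ref{lem:complements} and~\ref{lem:three} show that (c) implies (a). The standard properties of VCG show that (c) implies (d). The last sentence of the theorem is Corollary~\ref{cor:regular}.

That (d) implies (c) follows from the envelope argument of Holmstr\"om~\cite{Holmstrom}. Fix a profile and a bidder $i$. For $\theta\in[0,1]$, replace $v_i$ by $\theta v_i\in\D$. Let $S(\theta)$ be the bundle of $i$, let $U(\theta)$ be its utility, and let $V(\theta)$ be the optimal welfare. The incentive condition and efficiency give
\[
U(\theta')\ge U(\theta)+(\theta'-\theta)\,v_i(S(\theta)),\qquad V(\theta')\ge V(\theta)+(\theta'-\theta)\,v_i(S(\theta)).
\]
So $U$ and $V$ are Lipschitz and have the same derivative almost everywhere. Since $U(0)=0$, we get $U(1)=V(1)-V(0)=W(N)-W(N-i)$. Hence bidder $i$ pays \eqref{eq:vcg}.
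\end{proof}

\section{Personalized Prices and Parallel Auctions}\label{sec:paths}

In Lemma~\ref{lem:three} the conflict is between two bidders who share a price path. When all orders are available, any number of pairwise conflicts can be placed inside one bidder.

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
If $\D$ contains a valuation that is not submodular, apply Lemma~\ref{lem:complements}. Otherwise Lemma~\ref{lem:premium} gives a premium valuation $u$ on $E$, with gap $\gamma$ and last marginals $\alpha=\mu_a$ and $\beta=\mu_b$. It suffices to prove the bound of $n-1$ paths. Choose $\epsilon\in(0,\gamma)$ and $s$ with $\beta+\epsilon<s<\alpha$.

\emph{The market.} Let $i$ and $j$ range over distinct elements of $\{1,\dots,n-1\}$. Take copies $u_i$ of $u$ on disjoint sets $E_i\ni a_i,b_i$, and new items $x_{ij},y_{ij}$. Define the orders
\[
O_i=\big\langle\{a_i\}\cup\{x_{ij},y_{ij}:j\ne i\},\ \alpha+\epsilon\big\rangle,\qquad
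L_{ij}=\ord{\{x_{ij},b_j\}}{s}.
\]
The valuation $h$ of bidder $n$ is the merger of all the $u_i$, $O_i$ and $L_{ij}$. Let $h_i\le h$ be obtained by removing $a_i$ from the set of $O_i$. The sets
\[
Y_i=E_i\cup\{x_{ji},y_{ji}:j\ne i\}
\]
partition the items. Each bidder $i<n$ is additive, with a value $\Lambda>h(M)$ for every item of $Y_i$ and zero for other items.

\emph{All the changes matter.} In every efficient allocation bidder $n$ gets nothing. If bidder $i$ is removed, then it is efficient to give $Y_i$ to bidder $n$ and leave the other bundles unchanged, under both $h$ and $h_i$. So it suffices to show that $h(Y_i)>h_i(Y_i)$.

The only components of $h_i$ that value items of $Y_i$ are $u_i$ and, for $j\ne i$, the orders $O_j$ and $L_{ji}$. Hence $h_i(Y_i)\le u(E)+(n-2)(\alpha+\epsilon+s)$. Under $h$, give $y_{ji}$ to $O_j$, give $x_{ji}$ to $L_{ji}$, give $a_i$ to $O_i$, and give $E_i-a_i$ to $u_i$. This exceeds the bound by $\epsilon$.

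\emph{No path exposes two changes.} Suppose that $p$ exposes $h_i$. Then $h$ demands a bundle $S$ with $h(S)>h_i(S)$. Divide $S$ optimally among the components of $h$. We may assume that each order holds at most one item, that each component holds only items from its own ground set, and that other items are left unused. Since $h(S)>h_i(S)$, the order $O_i$ holds $a_i$. Then $u_i$ holds all of $E_i-a_i$, for otherwise returning $a_i$ would gain at least $\gamma-\epsilon>0$. Fix $j\ne i$.

First, consider giving $x_{ij}$ to $O_i$ and returning $a_i$ to $u_i$. This earns $\alpha$. If $x_{ij}$ were in $S$, then the only possible loss would be the value $s<\alpha$ of $L_{ij}$, contradicting optimality. So $x_{ij}\notin S$. As buying it is not profitable, its price is at least $\alpha$.

Second, consider returning $a_i$ to $u_i$, leaving $O_i$ empty, and passing $b_i$ from $u_i$ to $L_{ji}$. Then $u_i$ gains $\alpha-\beta$ and $O_i$ loses $\alpha+\epsilon$, a net loss of $\beta+\epsilon<s$. By optimality $L_{ji}$ must already hold an item, and this can only be $x_{ji}$. After the move that item is no longer needed. As dropping it is not profitable, its price is at most $\beta+\epsilon$.

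Thus any price vector exposing $h_i$ has $p_{x_{ij}}\ge\alpha>p_{x_{ji}}$. Symmetrically, any price vector exposing $h_j$ has $p_{x_{ji}}\ge\alpha>p_{x_{ij}}$. Two such vectors are incomparable. By Lemma~\ref{lem:see}, bidder $n$ must be shown $n-1$ pairwise incomparable price vectors, and therefore at least $n-1$ paths.
\end{proof}

\end{document}
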